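# Exact tolerance conditions for inexact operator splitting for monotone general mixed variational inequalities in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an inexact operator splitting method with a variable parameter for solvable monotone general mixed variational inequalities. Bnouhachem's convergence theorem for this method assumes that the space is finite dimensional. We determine exactly when that assumption can be removed. Suppose that the squared error of step $k$ may be as large as $\kappa_k$ times the decrease of the squared residual. In an infinite-dimensional Hilbert space, weak convergence of the transformed iterates $h(u^k)$ is guaranteed, for all problems and all admissible errors, if and only if $\sum_k\kappa_k/(k+1)<\infty$. The same characterization holds for Bnouhachem's own tolerances. In each finite dimension $d\ge3$, the necessary and sufficient condition is that the arithmetic means of $\{\kappa_k\}$ be bounded. This second condition is also sufficient in every Hilbert space for convex composite minimization with a Lipschitz gradient. No monotonicity of the tolerances is assumed. Under each sufficient condition the errors are summable and the residual is $o(k^{-1/2})$.

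*Keywords:* general mixed variational inequalities, Douglas–Rachford splitting, relative errors, weak convergence, variable parameter.

*2020 MSC:* 65K15, 47H05, 47J25, 90C25.

## 1. Introduction

Let $H$ be a real Hilbert space, let $F,h:H\to H$, and let $\varphi:H\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. The general mixed variational inequality asks for $u^*\in H$ with

$$\langle F(u^*),h(v)-h(u^*)\rangle+\varphi(h(v))-\varphi(h(u^*))\ge0\qquad\forall v\in H.\tag{1}$$

As in [6], we assume throughout that $h$ is a homeomorphism, that $F$ is continuous, that $\langle F(u)-F(u'),h(u)-h(u')\rangle\ge0$ for all $u,u'$, and that the solution set $S^*$ is nonempty. Two special cases are worth keeping in mind.

- If $h=I$ and $\varphi$ is the indicator function of a closed convex set, (1) is the classical monotone variational inequality.
- If $h=I$ and $F=\nabla f$ with $f$ convex, (1) is the problem of minimizing $f+\varphi$.

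For every $\alpha>0$, the solutions of (1) are the zeros of the residual

$$g(u,\alpha):=h(u)-(I+\alpha\partial\varphi)^{-1}[h(u)-\alpha F(u)].$$

Fix $\beta\in(0,2)$ and put $\gamma:=(2-\beta)/2$. The relaxed Douglas–Rachford method [9, 14] takes as $u^{k+1}$ the zero of

$$\Lambda_k(u):=h(u)+\alpha_kF(u)-h(u^k)-\alpha_kF(u^k)+\beta g(u^k,\alpha_k).$$

This zero can usually only be approximated. To compare the tests used to accept an approximation, write

$$e_k:=\Lambda_k(u^{k+1}),\qquad g_k:=g(u^k,\alpha_k),\qquad g_k^+:=g(u^{k+1},\alpha_k),\qquad r_k:=\|g_k\|,$$

$$t_k:=\|g_k^+-g_k\|,\qquad M_k:=\alpha_k\langle F(u^{k+1})-F(u^k),h(u^{k+1})-h(u^k)\rangle .$$

Zeng and Yao [21] prescribe a summable bound for $\|e_k\|$. Bnouhachem [5] requires $\|e_k\|\le\eta_kr_k$ with $\sum\eta_k^2<\infty$; see also He, Liao and Wang [12]. For classical variational inequalities, Li and Bnouhachem [13] use $\|e_k\|\le\varrho_kt_k$ with $\sup\varrho_k<\gamma$, and Ge, Qian and Han [11] use $\|e_k\|^2\le\varrho_kM_k$ with $\sup\varrho_k<2\gamma$. The work closest to ours is [6], where the last two tests are merged into

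$$\|e_k\|^2\le\varrho_k^2t_k^2+\varrho_kM_k,\qquad \sup_k\varrho_k<\gamma.\tag{2}$$

Its main result, Theorem 4.3, states that $\{u^k\}$ converges when $H$ is finite dimensional.

In general Hilbert spaces, weak convergence is known for summable errors [9, 19] and for exact iterations with variable parameters [3, 15]. Davis and Yin [8] obtain $r_k=o(k^{-1/2})$ for a constant parameter when $\sum\|e_k\|$ and $\sum(k+1)\|e_k\|^2$ are finite. Fixed relative tolerances are available for methods that modify the update by an extragradient or projection step [2, 10, 16, 20]. These results do not cover (2), where the accepted point itself is the next iterate.

We consider the test

$$\|e_k\|^2\le\kappa_k\Delta_k+\eta_k^2r_k^2,\qquad \Delta_k:=\max\{0,\ r_k^2-\|g_k^+\|^2\},\tag{3}$$

with $\kappa_k,\eta_k\ge0$ and $\sum\eta_k^2<\infty$. It contains the relative tests of [5, 6, 11, 13]. Its behaviour is governed by the two conditions

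$$\sum_{k=0}^\infty\frac{\kappa_k}{k+1}<\infty,\tag{A}$$

$$\sup_{n\ge1}\frac1n\sum_{k<n}\kappa_k<\infty.\tag{B}$$

We prove the following.

- Condition (A) gives weak convergence of $h(u^k)$ in every Hilbert space. In infinite dimension, every sequence violating (A) admits an unbounded run. For the test (2), the exact condition is $\sum\varrho_k/(k+1)<\infty$. Thus tolerances of order $1/\log^2k$ are safe, while those of order $1/\log k$ are not.
- Condition (B), which permits unbounded tolerances, gives convergence in finite dimension. Every sequence violating (B) admits an unbounded run in $\mathbb R^3$.
- If $F=\nabla f\circ h$ with $f$ convex and $\nabla f$ Lipschitz, then (B) suffices in every Hilbert space, and $r_k=O(1/k)$. For these problems (2) needs no additional condition.

A *run* is any sequence that passes the test. The necessity statements therefore concern the test, not a particular inner solver.

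## 2. Preliminaries

We use the following standard facts [4]. A continuous monotone map on $H$ is maximal monotone. Hence $B:=F\circ h^{-1}$ is maximal monotone, and $h+\alpha F$ is bijective by Minty's theorem. Adding a bounded skew linear operator preserves maximal monotonicity. The graph of a maximal monotone operator is sequentially closed for weak convergence in the first variable and strong convergence in the second. Finally, Opial's lemma says that a sequence converges weakly if its distance to each point of a nonempty set converges and all its weak sequential cluster points lie in that set.

**Lemma 2.1.** *Let $g=g(u,\alpha)$, $g'=g(u',\alpha')$, $X=h(u)-h(u')$ and $Y=F(u)-F(u')$. Then*

$$\|X\|^2+\alpha^2\|Y\|^2\le\|X+\alpha Y\|^2,\tag{4}$$

$$\langle X-(g-g'),\ g/\alpha-g'/\alpha'-Y\rangle\ge0.\tag{5}$$

*In particular,*

$$\langle g-g',X+\alpha Y\rangle\ge\|g-g'\|^2+\alpha\langle X,Y\rangle\quad\text{if }\alpha=\alpha',\tag{6}$$

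$$\|g-g'\|\le|1-\alpha'/\alpha|\,\|g\|\quad\text{if }u=u'.\tag{7}$$

**Proof:** Inequality (4) follows from $\langle X,Y\rangle\ge0$. By the definition of $g$,

$$g/\alpha-F(u)\in\partial\varphi(h(u)-g),\tag{8}$$

so (5) is the monotonicity of $\partial\varphi$. Expanding it gives (6). For $u=u'$ it reads $\|g-g'\|^2\le(1-\alpha'/\alpha)\langle g-g',g\rangle$, which gives (7). □

## 3. The proposed method

**Algorithm 3.1.**

*Step 0.* Choose $u^0\in H$, $\alpha_0>0$, $\beta\in(0,2)$ and nonnegative sequences $\{\kappa_k\}$, $\{\eta_k\}$, $\{\nu_k\}$ with $\sum\eta_k^2<\infty$ and $\sum\nu_k<\infty$. Set $k=0$.

*Step 1.* Find any $u^{k+1}$ satisfying (3).

*Step 2.* Choose $\alpha_{k+1}\in[\alpha_k/(1+\nu_k),(1+\nu_k)\alpha_k]$, increase $k$ by one, and return to Step 1.

**Remark 3.2.** The exact zero of $\Lambda_k$ always passes the test. If $\eta_kr_k>0$, so does every point sufficiently near it. The parameters $\alpha_k$ have bounded variation and converge to some $\alpha_\infty>0$.

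Fix $u^*\in S^*$ and put

$$x_k:=h(u^k)-h(u^*),\qquad b_k:=F(u^k)-F(u^*),\qquad z_k:=x_k+\alpha_kb_k,$$

$$E_n:=\|z_0\|+\sum_{k<n}\|e_k\|.$$

The definition of $e_k$ becomes

$$x_{k+1}+\alpha_kb_{k+1}=z_k-\beta g_k+e_k.\tag{9}$$

In Sections 3 and 4, the letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the problem and on the data of the run, but not on any index, nor on the number $\varepsilon$ in Lemma 4.3.

The first inequality below is the basic estimate of [6], written so that it does not depend on the test.

**Lemma 3.3.** *For an arbitrary choice of $u^{k+1}$,*

$$\gamma t_k^2+M_k\le\tfrac\beta2\big(r_k^2-\|g_k^+\|^2\big)+t_k\|e_k\|.\tag{10}$$

*Along every run of Algorithm 3.1,*

$$r_m\le Cr_k\quad(m\ge k),\qquad\sum_{i\ge k}\Delta_i\le Cr_k^2,\tag{11}$$

$$\|g_{k+1}-g_k\|+\sqrt{M_k}\le C\big(\sqrt{\Delta_k}+\|e_k\|+\nu_kr_k\big).\tag{12}$$

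**Proof:** By (6) and (9), $\langle g_k^+-g_k,e_k-\beta g_k\rangle\ge t_k^2+M_k$. Substituting

$$-2\langle g_k^+-g_k,g_k\rangle=r_k^2-\|g_k^+\|^2+t_k^2$$

gives (10).

If $\Delta_k>0$, then $\|g_k^+\|^2+\Delta_k=r_k^2$. If $\Delta_k=0$, then $\|e_k\|\le\eta_kr_k$, and (10) gives $\|g_k^+\|^2\le r_k^2+\|e_k\|^2/(2\beta\gamma)$. In both cases,

$$\|g_k^+\|^2+\Delta_k\le\big(1+\eta_k^2/(2\beta\gamma)\big)r_k^2 .$$

By (7), $\|g_{k+1}-g_k^+\|\le\nu_k\|g_k^+\|$. Hence $r_{k+1}^2+\Delta_k\le(1+\xi_k)r_k^2$ for a summable sequence $\xi_k\ge0$. Iterating, and then summing, proves (11).

Finally, (10) gives $\frac\gamma2t_k^2+M_k\le\frac\beta2\Delta_k+\|e_k\|^2/(2\gamma)$. Together with $\|g_{k+1}-g_k\|\le t_k+C\nu_kr_k$, this proves (12). □

**Lemma 3.4.** *For all $k$ and all $m\le n$,*

$$r_k\le\|z_k\|\le CE_k,\qquad\|z_{k+1}\|\le(1+\nu_k)(\|z_k\|+\|e_k\|),\tag{13}$$

$$r_k^2\le\langle g_k,z_k\rangle,\qquad\sum_{k<n}\langle g_k,z_k\rangle\le CE_n^2,\tag{14}$$

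$$\Big\|\sum_{k=m}^{n-1}g_k\Big\|+\Big\|\sum_{k=m}^{n-1}\alpha_kg_k\Big\|\le CE_n.\tag{15}$$

**Proof:** Applying (6) to $u^k$ and $u^*$ gives $r_k^2\le\langle g_k,z_k\rangle$. Thus $r_k\le\|z_k\|$ and

$$\|z_k-\beta g_k\|^2\le\|z_k\|^2-2\beta\gamma\langle g_k,z_k\rangle .$$

By (4) and (9), $\alpha_k\|b_{k+1}\|\le\|z_k\|+\|e_k\|$. Therefore

$$z_{k+1}=z_k-\beta g_k+\tilde e_k,\qquad\|\tilde e_k\|\le\|e_k\|+\nu_k(\|z_k\|+\|e_k\|).$$

This gives (13), and then $\sum_{k<n}\|\tilde e_k\|\le CE_n$. Summing

$$\|z_{k+1}\|^2\le\|z_k\|^2-2\beta\gamma\langle g_k,z_k\rangle+2\|\tilde e_k\|\,\|z_{k+1}\|$$

proves (14). Summing $\beta g_k=z_k-z_{k+1}+\tilde e_k$ bounds the first term of (15). Summation by parts bounds the second, because $\{\alpha_k\}$ has bounded variation. □

We now group the iterations into dyadic blocks. For $j\ge0$ let

$$k_j:=2^j-1,\qquad I_j:=\{k_j,\dots,k_{j+1}-1\},\qquad q_j:=r_{k_j},\qquad a_j:=2^{j/2}q_j,$$

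$$K_j:=2^{-j}\sum_{k\in I_j}\kappa_k,\qquad\lambda_j:=\Big(K_j+\sum_{k\in I_j}\eta_k^2\Big)^{1/2}.$$

Condition (A) is equivalent to $\sum K_j<\infty$, and (B) is equivalent to $\sup K_j<\infty$.

**Lemma 3.5.** *For every $j$,*

$$\Big(\sum_{k\in I_j}\|e_k\|\Big)^2\le C2^j\Big(K_j\sum_{k\in I_j}\Delta_k+q_j^2\sum_{k\in I_j}\eta_k^2\Big)\le C\lambda_j^2a_j^2,\tag{16}$$

$$\sum_{l\le j}a_l^2\le CE_{k_j}^2.\tag{17}$$

**Proof:** For (16), sum $\|e_k\|\le\sqrt{\kappa_k\Delta_k}+\eta_kr_k$ and use the Cauchy–Schwarz inequality and (11). For (17), note that $a_0\le\|z_0\|$ and that (11) gives $a_l^2\le C\sum_{k\in I_{l-1}}r_k^2$ for $l\ge1$. Now apply (14). □

## 4. Convergence of the proposed method

The main task is to show that the errors are summable. If some $r_k$ vanishes, then (11) and (3) show that all later residuals and errors vanish. In Lemmas 4.1–4.4 we may therefore assume that $r_k>0$ for every $k$.

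**Lemma 4.1.** *If (A) holds, then $\sum\|e_k\|<\infty$.*

**Proof:** We have $\sum\lambda_l^2<\infty$. For $j>J$, (16) and (17) give

$$E_{k_j}\le E_{k_J}+C\sum_{l=J}^{j-1}\lambda_la_l\le E_{k_J}+C\Big(\sum_{l\ge J}\lambda_l^2\Big)^{1/2}E_{k_j}.$$

Choose $J$ so that the last coefficient is at most $1/2$. Then $E_{k_j}\le2E_{k_J}$ for all $j>J$. □

Under (B), the numbers $\lambda_j$ are only bounded, so we need summability of $\{a_j\}$ itself. Call $j$ *flat* if $q_{j+1}\ge q_j/4$. For flat $j$, (11) gives

$$cq_j\le r_k\le Cq_j\qquad(k_j\le k\le k_{j+1}).\tag{18}$$

Put

$$s_j:=\|z_0\|+\sum_{l\le j,\ l\text{ flat}}a_l,\qquad\varepsilon_j:=a_j/s_j\in(0,1]\quad(j\text{ flat}).$$

**Lemma 4.2.** *Assume (B). Then*

$$E_n\le Cs_j\qquad(n\le k_{j+1}),\tag{19}$$

$$\sum_{k\in I_j}\big(\|e_k\|+\|g_{k+1}-g_k\|+\sqrt{M_k}+\nu_kq_j\big)\le Ca_j.\tag{20}$$

*There is $\mu\in(0,1/2]$ such that*

$$q_l/q_j\le C\varepsilon_j^{-1}2^{-\mu(l-j)}\qquad(j\text{ flat},\ l\ge j).\tag{21}$$

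*If $\sum_{j\text{ flat}}\varepsilon_j<\infty$, then $\{s_j\}$ is bounded and $\sum\|e_k\|<\infty$.*

**Proof:** We have $a_{l+1}\le a_l/2$ when $l$ is not flat, and $a_{l+1}\le Ca_l$ always. Summing over $l\le j$ gives

$$\sum_{l\le j+1}a_l\le Cs_j.$$

With (16), this proves (19). It also gives $s_{j+1}\le Cs_j$. Hence $s_j\le(1+C\varepsilon_j)s_{j-1}$ for flat $j\ge1$, while $s_j=s_{j-1}$ for the other $j\ge1$. The last assertion follows.

Inequality (20) follows from (12), (16) and $\sum_{k\in I_j}\sqrt{\Delta_k}\le C2^{j/2}q_j$.

For (21), set $D_j=2^{-j/2}E_{k_j}$ and $d_j=2^{-j/2}\sum_{k\in I_j}\|e_k\|$. Then

$$D_{j+1}^2=\tfrac12(D_j+d_j)^2\le\tfrac34D_j^2+\tfrac32d_j^2 .$$

By (17), $q_j\le CD_j$. By (11) and the first inequality in (16), $\sum_{l\ge j}d_l^2\le Cq_j^2$. Consequently $T_j:=\sum_{l\ge j}D_l^2$ is finite and satisfies

$$T_j\le CD_j^2=C(T_j-T_{j+1}).$$

Thus $T_{j+1}\le4^{-\mu}T_j$ for some $\mu\in(0,1/2]$, and so $q_l\le CD_l\le C2^{-\mu(l-j)}D_j$. For flat $j$, (19) gives $D_j\le Cq_j/\varepsilon_j$. □

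The next lemma is the only place where finite dimension is needed for summability. A block with large $\varepsilon_j$ moves in directions that much later blocks can hardly use, and there is room for only a few such blocks. The count in Step 3 uses the determinant, or elliptical potential, argument from the theory of linear bandits [1, 18].

**Lemma 4.3.** *Assume (B) and $\dim H=d<\infty$. For $0<\varepsilon\le1$, at most $C\log(2/\varepsilon)$ flat indices satisfy $\varepsilon_j\ge\varepsilon$. Consequently $\sum_{j\text{ flat}}\varepsilon_j<\infty$.*

**Proof:** In $H\times H$ put $v_k=(g_k,\alpha_kg_k)$ and $w_k=(x_k,b_k)$. Then

$$\langle v_k,w_k\rangle=\langle g_k,z_k\rangle\ge0,\qquad\|v_k\|\le Cr_k,\qquad\|w_k\|\le C\|z_k\|.$$

*Step 1: early residuals are almost orthogonal to late iterates.* Expanding (5) and using $\langle x_i-x_k,b_i-b_k\rangle\ge0$, we get

$$\langle v_i/\alpha_i-v_k/\alpha_k,\ w_i-w_k\rangle\ge\langle g_i-g_k,\ g_i/\alpha_i-g_k/\alpha_k\rangle\ge-Cr_ir_k.$$

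Let $j$ be flat, $l>j$, $i\in I_j$ and $k\in I_l$. By (11), (13) and (19), the last inequality implies

$$\langle v_i,w_k\rangle\le\langle g_i,z_i\rangle+Cq_ls_l.$$

Using $|t|=2\max\{t,0\}-t$ together with (14) and (15), we obtain

$$\sum_{i\in I_j}|\langle v_i,w_k\rangle|\le C\big(s_j^2+2^jq_ls_l+s_js_l\big).$$

Since $s_j\le s_l$ and $s_j/(2^jq_j)=2^{-j/2}/\varepsilon_j$, (21) yields

$$2^{-j}\sum_{i\in I_j}|\langle v_i/q_j,w_k\rangle|\le Cs_l\varepsilon_j^{-1}\big(2^{-\mu j}+2^{-\mu(l-j)}\big).\tag{22}$$

*Step 2: a flat block contains many almost straight pieces.* Let $j$ be flat, and write $N=2^j$ and $q=q_j$. Let $\theta,\theta'\in(0,1]$ be constants to be fixed, and let $m=\lfloor\theta'\sqrt N\rfloor$. Call $k\in I_j$ *regular* if $k+m\in I_j$ and

$$\sum_{i=k}^{k+m-1}\big(\|e_i\|+\|g_{i+1}-g_i\|+\nu_iq\big)\le\theta q.$$

For regular $k$ and $k\le i<k+m$, we have $\|e_i\|\le\theta q$, $\|g_i-g_k\|\le\theta q$ and $|\alpha_i-\alpha_k|\le C\theta$. By (4) and (9), $\|w_i-w_{i+1}\|\le Cq$, and

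$$\langle v_k,w_i-w_{i+1}\rangle=\langle g_k,\ \beta g_i-e_i+(\alpha_k-\alpha_i)(b_i-b_{i+1})\rangle\ge\beta r_k^2-C\theta q^2 .$$

Here $C$ does not depend on $\theta$ or $\theta'$. By (18), we can fix $\theta$ so that the right side is at least $cq^2$.

Each index belongs to at most $m$ of the sums defining regularity. By (20), at most $m+Cm\sqrt N/\theta$ indices of $I_j$ fail to be regular. Fix $\theta'$ so that this is at most $N/2$. There is an integer $j_*$ such that $m\ge\theta'\sqrt N/2$ for $j\ge j_*$.

For such $j$ and regular $k$, summation over $i$ gives

$$\langle v_k,w_k-w_{k+m}\rangle\ge cmq^2,\qquad cmq\le\|w_k-w_{k+m}\|\le Cmq.$$

Let $y_k$ be the unit vector in the direction of $w_k-w_{k+m}$. Then

$$\langle v_k/q_j,y_k\rangle\ge c,\qquad\|w_k-w_{k+m}\|\ge c\varepsilon_js_j.\tag{23}$$

*Step 3: counting.* Put $L=j_*+\lceil(2/\mu)\log_2(2/\varepsilon)\rceil$. Let $j_1<\dots<j_n$ be flat indices with $\varepsilon_{j_p}\ge\varepsilon$, $j_1\ge L$ and $j_{p+1}-j_p\ge L$. Define

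$$Q_p=2^{-j_p}q_{j_p}^{-2}\sum_{i\in I_{j_p}}v_iv_i^{\mathsf T},\qquad V_p=I+\sum_{p'<p}Q_{p'}.$$

Each $Q_p$ is positive semidefinite and has trace at most $C$.

Let $k\in I_{j_p}$ be regular and let $p'<p$. Apply (22) to both $w_k$ and $w_{k+m}$, and use (23) and $\|v_i\|\le Cq_{j_{p'}}$ for $i\in I_{j_{p'}}$. This gives

$$\langle Q_{p'}y_k,y_k\rangle\le C\varepsilon^{-2}\big(2^{-\mu Lp'}+2^{-\mu L(p-p')}\big)\le C\big(2^{-p'}+2^{-(p-p')}\big).$$

Hence $\langle V_py_k,y_k\rangle\le C$. By (23) and the Cauchy–Schwarz inequality, $\langle V_p^{-1}v_k,v_k\rangle\ge cq_{j_p}^2$. At least half of the indices in $I_{j_p}$ are regular, so $\operatorname{tr}(V_p^{-1}Q_p)\ge c$. Therefore

$$\det V_{p+1}\ge\big(1+\operatorname{tr}(V_p^{-1}Q_p)\big)\det V_p\ge(1+c)\det V_p.$$

It follows that $(1+c)^n\le\det V_{n+1}\le(1+Cn)^{2d}$, and so $n\le C$.

Splitting the indices $j\ge L$ into residue classes modulo $L$, we find at most $L+CL$ flat indices with $\varepsilon_j\ge\varepsilon$. Integrating this bound over $\varepsilon\in(0,1]$ gives $\sum\varepsilon_j<\infty$. □

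For minimization problems, a merit function replaces the dimension count. The one used here is a variant of the Douglas–Rachford envelope [17].

**Lemma 4.4.** *Assume (B), and let $F=\nabla f\circ h$ with $f$ convex and $\nabla f$ Lipschitz. Then $\varepsilon_j\le C2^{-j/2}$ for every flat $j$.*

**Proof:** With $g=g(u,\alpha)$, set

$$\Psi(u,\alpha)=f(h(u))+\varphi(h(u)-g)-\langle F(u),g\rangle .$$

With $g'=g(u',\alpha')$, the convexity of $f$ and (8) give

$$\Psi(u',\alpha')-\Psi(u,\alpha)\le\langle g'/\alpha',\ h(u')-h(u)-g'+g\rangle-\langle F(u')-F(u),g\rangle.\tag{24}$$

Write $\Psi_k=\Psi(u^k,\alpha_k)$ and $\Psi_*=(f+\varphi)(h(u^*))$. Applying (24) to $u^k$ and $u^*$ in both orders gives $|\Psi_k-\Psi_*|\le Cr_k\|z_k\|$.

The Baillon–Haddad theorem [4] says that $\|\nabla f(x)-\nabla f(y)\|^2\le C\langle\nabla f(x)-\nabla f(y),x-y\rangle$. Hence $\|b_{k+1}-b_k\|\le C\sqrt{M_k}$. Substitute

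$$x_{k+1}-x_k=-\beta g_k+e_k-\alpha_k(b_{k+1}-b_k)$$

into (24). For $k\in I_j$ we get

$$\Psi_{k+1}-\Psi_k\le-\frac{\beta}{\alpha_{k+1}}r_{k+1}^2+Cq_j\big(\|e_k\|+\|g_{k+1}-g_k\|+\sqrt{M_k}\big).$$

Summing over a flat block and using (18)–(20) gives $2^jq_j^2\le Cq_js_j$, which is the assertion. □

We can now prove the main convergence theorem.

**Theorem 4.5.** *Let $\{u^k\}$ be generated by Algorithm 3.1 in a real Hilbert space $H$. Assume one of the following:*

*(a) condition (A) holds;*

*(b) condition (B) holds and $H$ is finite dimensional;*

*(c) condition (B) holds and $F=\nabla f\circ h$, with $f$ convex and $\nabla f$ Lipschitz.*

*Then*

$$\sum_k\|e_k\|<\infty,\qquad\sum_kr_k^2<\infty,\qquad r_k=o(k^{-1/2}),$$

*and there is $\bar u\in S^*$ such that $h(u^k)\rightharpoonup h(\bar u)$ and $F(u^k)\rightharpoonup F(\bar u)$. In finite dimension, $u^k\to\bar u$. In case (c), $r_k=O(1/k)$.*

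**Proof:** Lemmas 4.1–4.4 give $\sum\|e_k\|<\infty$, and (14) gives $\sum r_k^2<\infty$. By (11),

$$kr_k^2\le C\sum_{k/2\le i\le k}r_i^2\to0.$$

In case (c), the sequence $\{s_j\}$ is bounded, so Lemma 4.4 and (11) give $2^{j+1}q_{j+1}\le C$ for flat $j$. For the other $j$, we have $2^{j+1}q_{j+1}\le\frac12\,2^jq_j$. Hence $\{2^jq_j\}$ is bounded and $r_k=O(1/k)$.

For weak convergence we use the product-space argument of [7, 19]. By (4) and (13), the sequence $(h(u^k),F(u^k))$ is bounded. The operator

$$\mathcal M(y,b)=(\partial\varphi(y)+b)\times(B^{-1}b-y)$$

is maximal monotone on $H\times H$. By (8),

$$(g_k/\alpha_k,\ g_k)\in\mathcal M\big(h(u^k)-g_k,\ F(u^k)\big).$$

Since $g_k\to0$, every weak cluster point of $(h(u^k),F(u^k))$ is a zero of $\mathcal M$. It therefore has the form $(h(u),F(u))$ with $u\in S^*$.

Let $Z=h+\alpha_\infty F$. By (13), $\|z_k\|$ converges for every choice of $u^*\in S^*$. Since $\alpha_k\to\alpha_\infty$, so does $\|Z(u^k)-Z(u^*)\|$. Opial's lemma gives $Z(u^k)\rightharpoonup Z(\bar u)$ for some $\bar u\in S^*$. As $Z$ is injective, $(h(\bar u),F(\bar u))$ is the only weak cluster point of $(h(u^k),F(u^k))$. In finite dimension, the continuity of $h^{-1}$ gives $u^k\to\bar u$. □

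The tests of [6, 11, 13] are all of the form

$$\|e_k\|^2\le\sigma_k^2t_k^2+\tau_kM_k,\qquad0\le\sigma_k\le\sigma,\quad0\le\tau_k\le\tau,\tag{25}$$

with constants satisfying

$$\sigma<\gamma,\qquad\tau<2\gamma+2\sqrt{\gamma^2-\sigma^2}.\tag{26}$$

For $\sigma=0$, this range of $\tau$ is twice the one in [11].

**Corollary 4.6.** *Replace (3) in Algorithm 3.1 by (25), and assume (26). The conclusions of Theorem 4.5 hold in each of the following cases:*

*(a) $\sum_k(\sigma_k^2+\tau_k)/(k+1)<\infty$;*

*(b) $H$ is finite dimensional;*

*(c) $F=\nabla f\circ h$, with $f$ convex and $\nabla f$ Lipschitz.*

**Proof:** Put $m=\sqrt{\gamma^2-\sigma^2}$. For $X,M\ge0$, not both zero,

$$(\gamma X+M)^2-X(\sigma^2X+\tau M)=(mX-M)^2+(2\gamma+2m-\tau)XM>0.$$

By homogeneity and compactness, there is $\theta<1$ such that (25) implies $t_k\|e_k\|\le\theta(\gamma t_k^2+M_k)$. Then (10) gives $(1-\theta)(\gamma t_k^2+M_k)\le\beta\Delta_k/2$. Hence (3) holds with $\eta_k=0$ and the bounded sequence $\kappa_k=C(\sigma_k^2+\tau_k)$. □

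**Remark 4.7.** Corollary 4.6(b) contains [6, Theorem 4.3], with an independent proof. The proof in [6] rests on its Lemma 4.1, which asserts that $(\varrho_k^2t_k^2+\varrho_kM_k)/r_k^2$ is summable. That assertion is derived under the temporary hypothesis that $r_k\not\to0$, and it does not hold in general. For example, take $H=\mathbb R$, $h=F=I$, $\varphi=0$, $\alpha_k=\beta=1$ and $\varrho_k=1/4$. Exact steps give $u^{k+1}=u^k/2$, and for $u^0\ne0$ the quotient is a positive constant.

## 5. Examples and necessity of the conditions

Throughout this section $h=I$, $\varphi=0$, $\alpha_k=1$ and $\eta_k=0$ in all examples, while $\beta\in(0,2)$ is arbitrary. Then $g(u,1)=F(u)$, and the exact successor $\hat u$ of $u$ solves

$$\hat u+F(\hat u)=u+(1-\beta)F(u).$$

We regard $\mathbb C^m$ as a real Hilbert space.

An arbitrary tolerance sequence may be concentrated on a sparse set of steps. To treat all sequences, we construct an orbit that stays in a half-space until a prescribed step $N$ and then leaves it at a speed of order $N^{-1/2}$.

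**Lemma 5.1.** *There is $c_0>0$, depending only on $\beta$, with the following property. For every integer $N\ge16/\beta$, there are a finite-dimensional space $H_N$, a monotone, positively homogeneous, $2$-Lipschitz map $F_N:H_N\to H_N$, and a unit starting vector whose exact orbit satisfies*

$$\min\{t_N^2,M_N\}\ge c_0/N.$$

**Proof:** In this proof, constants depend only on $\beta$. Let $m=\lfloor\sqrt{\beta N}/4\rfloor\ge1$ and $H_N=\mathbb C^m$. For $1\le l\le m$, define

$$\zeta_l=(1-1/N)e^{\mathrm i(2l-1)/N},\qquad\frac1{A_l}=\frac\beta{1-\zeta_l}-1.$$

We have $\operatorname{Re}(1-\zeta_l)\ge1/N$ and

$$|1-\zeta_l|^2\le\frac{1+(2m-1)^2}{N^2}\le\frac\beta{4N}.$$

Hence $\operatorname{Re}(1/A_l)\ge3$, so $A=\operatorname{diag}(A_l)$ is monotone and $\|A\|\le1$. An exact step for $A$ multiplies the $l$-th coordinate by $\zeta_l$. Thus

$$y^k_l=m^{-1/2}(1-1/N)^ke^{\mathrm i(2l-1)(k-N)/N}$$

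defines an exact orbit for $A$, with $\|y^0\|=1$.

Let $\mathbf n=m^{-1/2}(\mathrm i,\dots,\mathrm i)$ and $t=(k-N)/N$. Then

$$\langle y^k,\mathbf n\rangle=\frac{(1-1/N)^k}{m}\sum_{l=1}^m\sin((2l-1)t)=(1-1/N)^k\,\frac{\sin^2(mt)}{m\sin t},$$

with value $0$ at $k=N$. This is nonpositive for $0\le k\le N$. At $k=N+1$ it is at least $cm/N$, and hence at least $c/\sqrt N$.

Define

$$F_N(x)=Ax+\max\{\langle x,\mathbf n\rangle,0\}\,\mathbf n.$$

This map is monotone, positively homogeneous and $2$-Lipschitz. Its exact orbit from $y^0$ begins with $y^0,\dots,y^N$. Let $x$ be the next point, and let $s=\max\{\langle x,\mathbf n\rangle,0\}$. Then

$$y^{N+1}=x+s(I+A)^{-1}\mathbf n,$$

so $2s\ge\langle y^{N+1},\mathbf n\rangle\ge c/\sqrt N$. Since $A$ is monotone and $\langle y^N,\mathbf n\rangle=0$, we get $M_N\ge s^2\ge c/N$.

By (4),

$$\|x-y^N\|\le\beta\|Ay^N\|=\|(I+A)(y^N-y^{N+1})\|\le\sqrt{\beta/N}.$$

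Therefore $t_N\ge M_N/\|x-y^N\|\ge c/\sqrt N$. □

**Theorem 5.2.** *Let $H$ be infinite dimensional. There is a monotone $2$-Lipschitz map $F:H\to H$ with $F(0)=0$ such that every nonnegative sequence $\{\kappa_k\}$ violating (A) admits a run with*

$$\|e_k\|^2\le\kappa_k\min\{\Delta_k,t_k^2,M_k\}\quad\text{for all }k,\qquad\|u^k\|\to\infty.$$

**Proof:** Let $N_0=\lceil16/\beta\rceil$. Identify a closed subspace of $H$ with $\big(\bigoplus_{N\ge N_0}H_N\big)\oplus\mathbb R$. Let $F$ act componentwise, as $F_N$ on $H_N$ and as zero on $\mathbb R$ and on the orthogonal complement. For $N\ge N_0$, put

$$S_N=\sum_{k=N_0}^N\frac{\kappa_k}k,\qquad\omega_N=\frac{\sqrt{\kappa_N/N}}{1+S_N}.$$

Since $S_N\to\infty$, the Abel–Dini theorem gives

$$\sum_N\omega_N^2<\infty,\qquad\sum_N\omega_N\sqrt{\kappa_N/N}=\infty.$$

In $H_N$, start from $\omega_N$ times the vector of Lemma 5.1 and take exact steps. Start all other components at zero. Both $t_k^2$ and $M_k$ are sums of nonnegative contributions from the components, and (10) gives $\Delta_k\ge M_k$ for exact steps. By positive homogeneity,

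$$\min\{\Delta_k,t_k^2,M_k\}\ge c_0\omega_k^2/k\qquad(k\ge N_0).$$

Now, at each step $k\ge N_0$, increase the $\mathbb R$-coordinate by $\omega_k\sqrt{c_0\kappa_k/k}$. This changes none of $\Delta_k$, $t_k$, $M_k$, and the increment is exactly $\|e_k\|$. The required inequality holds, and the $\mathbb R$-coordinate tends to infinity. □

**Theorem 5.3.** *Let $\dim H\ge3$, and let $\{\kappa_k\}$ be a nonnegative sequence violating (B). There are a monotone Lipschitz map $F:H\to H$ with $F(0)=0$ and a run satisfying (3) with $\|u^k\|\to\infty$.*

**Proof:** It suffices to treat $H=\mathbb C\times\mathbb R$. The block means $K_j$ are unbounded. Set $\delta_0=1/200$, and choose recursively $1\le j_1<j_2<\cdots$ and $\delta_n$ such that

$$K_{j_n}\ge1024\,\delta_{n-1}^{-4},\qquad\delta_n=\tfrac14\,2^{-j_n/2}\delta_{n-1}.$$

*The operator.* For $\rho\ge0$, let $\chi_n(\rho)=\min\{1,\max\{0,\rho/\delta_n-1\}\}$, and put

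$$\vartheta=\sum_{n\ge1}\delta_n\chi_n^2,\qquad\psi=3\sum_{n\ge1}\delta_n^2\chi_n,\qquad G(x)=\mathrm i\vartheta(|x|)x+\psi(|x|)\frac x{|x|},$$

with $G(0)=0$. The functions $\vartheta$ and $\psi$ are continuous and nondecreasing. The map $G$ is continuous, and it is locally Lipschitz away from $0$. In the polar frame, its derivative is almost everywhere

$$\begin{pmatrix}\psi'&-\vartheta\\ \vartheta+\rho\vartheta'&\psi/\rho\end{pmatrix}.$$

All entries have modulus at most $6\delta_0$, so $G$ is $\frac1{10}$-Lipschitz. On each of the disjoint intervals $(\delta_n,2\delta_n)$,

$$\psi'\psi/\rho\ge\tfrac92\delta_n^2\chi_n\ge(\rho\vartheta'/2)^2,$$

and $\vartheta'=0$ almost everywhere else. The symmetric part of the derivative is therefore positive semidefinite, so $G$ is monotone. Set $F(x,s)=(G(x),0)$.

*Exact steps.* Let $\hat x$ be the exact successor of $x$, and write $\rho=|x|$. The quantity $|x+G(x)|^2-\rho^2$ is a nondecreasing function of $\rho$, and

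$$|x+G(x)|^2-|\hat x+G(\hat x)|^2=2\beta\rho\psi(\rho)+\beta(2-\beta)|G(x)|^2.$$

Hence $0\le|x|^2-|\hat x|^2\le4\rho\psi(\rho)+|G(x)|^2$. We always have $\psi(\rho)\le|G(x)|\le\rho/10$. If $\rho\le\delta_{n-1}$, we also have $\psi(\rho)\le4\delta_n^2$ and $\vartheta(\rho)\le2\delta_n$. It follows that

$$|\hat x|^2\ge|x|^2/2\quad\text{always},\qquad|\hat x|^2\ge|x|^2-\delta_n^2\quad\text{if }|x|\le\delta_{n-1}.\tag{27}$$

*The run.* Put $p_k=\kappa_k/(2^{j_n}K_{j_n})$ for $k\in I_{j_n}$, and $p_k=0$ outside these blocks. Thus the $p_k$ sum to $1$ over each selected block. Define $u^k=(x^k,s^k)$ by

$$u^0=(1,0),\qquad x^{k+1}=(1-p_k/4)\,\widehat{x^k},\qquad s^{k+1}=s^k+p_k.$$

Then $|x^k|$ is nonincreasing and $s^k\to\infty$. Since $I+G$ is $\frac{11}{10}$-Lipschitz, $\|e_k\|^2\le2p_k^2$.

We claim that

$$|x^k|^2\ge\delta_{n-1}^2/8\qquad(k\le k_{j_n+1}).\tag{28}$$

We use induction on $n$. Suppose $|x^k|\le\delta_{n-1}$, since otherwise there is nothing to prove. Let $m\ge1$ be the first index with $|x^m|\le\delta_{n-1}$. If $n\ge2$, the induction hypothesis and $\delta_{n-2}^2/8>\delta_{n-1}^2$ show that step $m-1$ comes after $I_{j_{n-1}}$. Thus, for every $n\ge1$,

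$$\sum_{i=m-1}^{k-1}p_i\le1,\qquad\prod_{i=m-1}^{k-1}(1-p_i/4)^2\ge\tfrac12.$$

Apply the first inequality of (27) at step $m-1$ and the second at the later steps. This gives

$$|x^k|^2\ge\delta_{n-1}^2/4-2^{j_n+1}\delta_n^2=\delta_{n-1}^2/8,$$

which proves (28).

*Verification of the test.* Let $k\in I_{j_n}$. By (28), $|x^{k+1}|\ge2\delta_n$, so $\vartheta(|x^{k+1}|)\ge\delta_n$. Since $|G|^2=\psi^2+\rho^2\vartheta^2$,

$$\Delta_k\ge\delta_n^2\big(|x^k|^2-|x^{k+1}|^2\big)\ge p_k\delta_n^2\delta_{n-1}^2/32.$$

Therefore

$$\kappa_k\Delta_k\ge p_k^2K_{j_n}\delta_{n-1}^4/512\ge2p_k^2\ge\|e_k\|^2.$$

All other steps are exact. □

Say that a test is *convergent on $H$* if the following holds: for every problem (1) satisfying the standing assumptions, and every run with parameters as in Algorithm 3.1, we have $h(u^k)\rightharpoonup h(\bar u)$ for some $\bar u\in S^*$.

**Corollary 5.4.** *Fix $\beta\in(0,2)$ and the tolerance sequences.*

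*(i) If $\dim H=\infty$, the test (3) is convergent on $H$ if and only if (A) holds.*

*(ii) If $3\le\dim H<\infty$, the test (3) is convergent on $H$ if and only if (B) holds.*

*(iii) If $\dim H=\infty$ and (26) holds, the test (25) is convergent on $H$ if and only if $\sum(\sigma_k^2+\tau_k)/(k+1)<\infty$. In particular, the test (2) of [6] is convergent on $H$ if and only if*

$$\sum_{k=0}^\infty\frac{\varrho_k}{k+1}<\infty.$$

**Proof:** Sufficiency is Theorem 4.5 and Corollary 4.6. Necessity in (i) and (ii) follows from Theorems 5.2 and 5.3. For (iii), apply Theorem 5.2 with $\kappa_k=\sigma_k^2+\tau_k$. The last statement follows from $\varrho_k\le\varrho_k^2+\varrho_k\le2\varrho_k$. □

**Remark 5.5.** For constant tolerances, the region (26) cannot be enlarged, even in the plane. If $\sigma\ge\gamma$, take $F(u)=-2\mathrm iu/\beta$ on $\mathbb C$ and $u^k=\mathrm i^k$. Then $\|e_k\|=\gamma t_k$. If $\sigma<\gamma$ and $\tau\ge2\gamma+2m$, where $m=\sqrt{\gamma^2-\sigma^2}$, take $F(u)=u/m$ and $u^k=(-1)^k$. Then $M_k=mt_k^2$ and

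$$\|e_k\|^2=(m+\gamma)^2t_k^2\le(\sigma^2+\tau m)t_k^2.$$

Both sequences satisfy (25), and neither converges.

## 6. Conclusions

For solvable monotone problems, the finite-dimensional hypothesis in the convergence theorem of [6] can be dropped, with weak convergence of $h(u^k)$ as the conclusion, exactly when $\sum\varrho_k/(k+1)<\infty$. For convex composite minimization with a Lipschitz gradient, it can be dropped without any further condition on the tolerances. For the more general test (3), the admissible tolerance sequences are exactly those satisfying (A) in infinite dimension, and exactly those satisfying (B) in each finite dimension $d\ge3$. In dimensions one and two we have proved only that (B) is sufficient.
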